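# Mean field theory for weight-tied dropout networks with fresh biases: gradient backpropagation at exponential depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that the squared gradient of a random network is multiplied by a factor $\chi_1$ in each layer. The prediction treats every use of a weight matrix as an independent draw. Huang et al. asked what remains of it in dropout networks when the weights are reused. We study the heaviest possible reuse: one Gaussian $N\times N$ matrix serves in every layer, both forward and backward. The activation is an odd sigmoid such as tanh or erf, and the masks and Gaussian biases are redrawn in each layer. For every positive weight variance, bias variance and keep rate, we prove that the pre-activations reach the mean field law after a bounded number of layers and obey it at all later depths. We also prove that the gradient has the predicted exponential rate up to depth $e^{cN}$. Both results hold even for inputs chosen with knowledge of the weights. For tanh without dropout, we let the depth tend to infinity before the width and show that the largest Lyapunov exponent converges to $\frac12\log\chi_1$. This proves the 1992 formula of Molgedey, Schuchhardt and Schuster, and hence the transition to chaos, for noisy discrete-time random recurrent tanh networks.

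## 1 Introduction

The mean field theory of random networks reduces signal propagation to a scalar recursion [1, 2]. One number, $\chi_1$, separates an ordered phase with vanishing gradients from a chaotic phase with exploding gradients. It also sets the depth scale $\xi_1=1/|\log\chi_1|$ of backpropagation.

The calculation of $\chi_1$ uses the *gradient independence assumption*, which gives the backward pass its own copy of the weights. Huang, Xu, Du, Zeng and Zhao [3] objected that real networks reuse their weights. They computed gradients without the assumption for linear dropout networks, and conjectured from simulations that $\chi_1$ still governs nonlinear ones.

The objection is most serious when the weights are also shared between layers, as in a recurrent network. Every factor of the Jacobian then depends on the same matrix. The usual rigorous method reveals this matrix one direction per layer, so after $N$ layers no randomness remains. Beyond that depth the method cannot exclude that the network settles on an attractor unknown to mean field theory, or that the gradient aligns with exceptional directions of the matrix.

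We show that neither happens for odd sigmoidal activations, provided each layer receives fresh Gaussian biases. Their variance may be arbitrarily small, and in a recurrent network they are the input noise. The forward theory holds at every large depth (Theorem 1). The gradient law holds up to exponential depth (Theorem 2), which is the longest range that dropout allows. For tanh without dropout it holds at infinite depth (Theorem 3).

## 2 Related Work

For independent layers, Hanin and Nica [4] obtained the law of ReLU gradients at depth proportional to width, and Caesar [5] computed $1/N$ corrections for general activations. The mean field calculation for recurrent networks in [6] replaces the shared matrix by independent ones. Yang [7] justified gradient independence for many architectures with shared weights, at fixed depth.

The transition to chaos in random recurrent networks was predicted by Sompolinsky, Crisanti and Sommers [8]. Molgedey, Schuchhardt and Schuster [9] derived the exponent $\frac12\log\chi_1$ for the noisy discrete-time model by a nonrigorous method. The large deviation results [10, 11] prove the mean field equations on fixed time intervals. For certain message passing algorithms, Gaussian conditioning has been extended to $N/\mathrm{polylog}\,N$ steps [12]. Recent calculations of Lyapunov spectra assume an exchange of limits [13] or a mean field replacement [14]. We know of no earlier proof of the formula of [9] with the infinite-time limit taken first.

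We use several existing ideas. Gaussian conditioning comes from [15, 16]. The map $\Psi$ below is the analogue of the equations of Mézard and Sakellariou [17] and of the moment propagation in fast dropout [18]. Lemma S4 is a smoothed version of the Kac–Rice method, which [19] used to count equilibria.

## 3 Background

Functions and products act on vectors coordinatewise. For $x\in\mathbb R^N$ we write
$$\langle x\rangle=\tfrac1N\textstyle\sum_i x_i,\qquad \langle x,x'\rangle=\langle xx'\rangle,\qquad \|x\|^2=\langle x^2\rangle,\qquad \|x\|_1=\langle|x|\rangle .$$
The matrix norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the usual ones. The empirical law of the coordinates is $\mathrm{emp}(x)$, the quadratic Wasserstein distance is $\mathcal W_2$, and $Z$ is a standard normal variable.

### 3.1 Feed Forward

Fix $\sigma_w>0$, $\sigma_b>0$ and a keep rate $\rho\in(0,1]$. From an input $z^0\in\mathbb R^N$, the network computes
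$$h^l=\rho^{-1}p^l\phi(z^l),\qquad z^{l+1}=Wh^l+b^{l+1}.\tag{1}$$
The variables $W_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $b_i^l\sim\mathcal N(0,\sigma_b^2)$ and $p_i^l\sim\mathrm{Bernoulli}(\rho)$ are independent. This is the model of [3] with all weight matrices equal.

"With high probability" refers to $W$ and means with probability tending to one as $N\to\infty$. We write $\mathbb P_W$ for probability over masks and biases with $W$ fixed.

**Standing assumption.** The activation $\phi$ is odd and $C^3$, with $|\phi|\le1$ and three bounded derivatives. Its derivative is positive and is nonincreasing on $[0,\infty)$.

Both tanh and erf qualify. The mean field length map is
$$F(q)=\sigma_b^2+\frac{\sigma_w^2}{\rho}\,\mathbb E\phi(\sqrt qZ)^2 .$$
It is increasing, with values in $[\sigma_b^2,\bar q]$, where $\bar q=\sigma_b^2+\sigma_w^2/\rho$. Since $z\phi(z)\phi'(z)\le\phi(z)^2$, we have $qF'(q)\le F(q)-\sigma_b^2$. Hence $F$ has a unique fixed point $q^*$, and $F'(q^*)<1$. By monotonicity, $q^*$ attracts $[\sigma_b^2,\bar q]$ uniformly.

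### 3.2 Back Propagation

With $D^l=\mathrm{diag}(\rho^{-1}p^l\phi'(z^l))$, the Jacobian across $L$ layers is
$$J^{k,L}=\frac{\partial z^{k+L}}{\partial z^k}=WD^{k+L-1}\cdots WD^k .$$
As in [3], take the squared loss with zero labels, $E=\sum_i(z_i^{k+L})^2$. The error at layer $k$ is $\delta^k=2(J^{k,L})^\top z^{k+L}$. This layer contributes $\delta_i^kh_j^{k-1}$ to $\partial E/\partial W_{ij}$, so the single-input gradient metric of [3] becomes
$$g^{k,L}=\frac1{N^2}\sum_{i,j}(\delta_i^kh_j^{k-1})^2=\|\delta^k\|^2\|h^{k-1}\|^2 .$$
Mean field theory predicts $g^{k,L}\approx\chi_1^L$. We need this constant and a second one:
$$\chi_1=\frac{\sigma_w^2}{\rho}\,\mathbb E\phi'(\sqrt{q^*}Z)^2,\qquad \chi_2=\sigma_w^2d^2,\quad\text{where } d=\mathbb E\phi'(\sqrt{q^*}Z).$$
Jensen's inequality gives $\chi_2<\chi_1$. Gaussian integration by parts gives $q^*d^2\le\mathbb E\phi(\sqrt{q^*}Z)^2$, so $\chi_2<1$.

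## 4 Gradient Backpropagation

In this section we state the results and outline their derivation. Full proofs are in the Supplemental Material.

### 4.1 Reusing one matrix in every layer

**Theorem 1.** For every $\varepsilon>0$ there are $L_0$ and $c>0$ such that the following holds with high probability. For every input $z^0$ and every $l\ge L_0$,
$$\mathbb P_W\big\{\mathcal W_2(\mathrm{emp}(z^l),\mathcal N(0,q^*))>\varepsilon\big\}\le e^{-cN}.$$

The input may depend on $W$, and $l$ has no upper limit. The bound therefore also holds under the stationary law of (1).

**Theorem 2.** (a) For every $\varepsilon>0$ there are $L_0$ and $c>0$ such that the following holds with high probability. For every input and every $k\ge2$, with $\mathbb P_W$-probability at least $1-e^{-cN}$,
$$\Big|\frac1L\log\frac{\|J^{k,L}\|_F^2}{N}-\log\chi_1\Big|\le\varepsilon\qquad\text{for all }L_0\le L\le e^{cN}.$$
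(b) If $L/\log N\to\infty$ and $\log L=o(N)$, then for any inputs and any $k\ge2$,
$$\frac1L\log g^{k,L}\to\log\chi_1\quad\text{in probability}.$$

For $\rho<1$, the upper limit in (a) is optimal apart from the value of $c$. A mask vanishes entirely with probability $(1-\rho)^N$, so the Jacobian is typically zero once $L\gg(1-\rho)^{-N}$.

### 4.2 Emergence of chaos

Without dropout this obstruction disappears.

**Theorem 3.** Let $\rho=1$ and $\phi=\tanh$. For almost every $W$, the limit
$$\lambda_N(W)=\lim_{L\to\infty}\frac1L\log\|J^{0,L}\|_{\rm op}$$
exists $\mathbb P_W$-almost surely, and depends on neither the input nor the biases. For all $\sigma_w,\sigma_b>0$,
$$\lambda_N(W)\to\tfrac12\log\chi_1\quad\text{in probability as }N\to\infty .$$

Thus a large finite network is, with high probability, chaotic when $\chi_1>1$ and linearly stable when $\chi_1<1$. Both phases occur at every noise level, since $\chi_1\le\sigma_w^2$ and $\chi_1\to\infty$ as $\sigma_w\to\infty$.

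### 4.3 Outline of the derivation

Write $f_\Delta(y)=\mathbb Ef(y+\sqrt\Delta Z)$. A *state* $\omega=(y,\Delta)$ consists of a mean vector and a scalar variance. For fixed $W$, define
$$\Psi(y,\Delta)=\Big(W\phi_\Delta(y),\ \sigma_b^2+\sigma_w^2\big\langle\rho^{-1}(\phi^2)_\Delta(y)-\phi_\Delta(y)^2\big\rangle\Big).\tag{2}$$
The mean field solution is the fixed point $\omega^*=(0,q^*)$. The proof has four steps.

1. At any depth, the law of a layer is at most $e^{O(N)}$ times a law independent of $W$. We show that such a change of measure alters the action of $W$ only by a compact operator.
2. The map $\Psi$ contracts Gaussian fluctuations. Together with step 1, this makes its infinite-width orbits precompact, so they almost close into loops.
3. A first moment count shows that these loops have Gaussian coordinates. The only possibility left is $\omega^*$.
4. Near $\omega^*$, a tangent vector splits into a mean and a fluctuation. Their squared norms grow at rates at most $\chi_2$ and exactly $\chi_1$, up to a small coupling. The fluctuation dominates, whatever the vector's earlier alignment with $W$.

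## 5 Discussion

The depth scale $\xi_1$ survives complete reuse of the weights, in both phases and far beyond the depth at which the matrix has been fully revealed. This establishes the single-input law of [3], at the level of exponential rates, for the weight-tied model (1).

The proof needs fresh biases of positive variance, so the noiseless network remains open. It uses compactness and gives no explicit values for $L_0$ or $c$. We have not treated pairs of inputs, the variance law observed in [3], or trained weights.

# Supplemental Material

Constants $C,c>0$ depend on $\phi,\sigma_w,\sigma_b,\rho$, and subscripts show further dependence. The symbol $o_\eta(1)$ denotes a deterministic quantity that tends to zero with $\eta$, at fixed $k$. We work on the event $\|W\|_{\rm op}\le3\sigma_w$, which has high probability. Put
$$M=3\sigma_w/\rho,\qquad\gamma=1-\sigma_b^2/\bar q<1 .$$
The distance between states is $|\omega-\omega'|=\|y-y'\|+|\Delta-\Delta'|$. The map $\Psi$ is $C$-Lipschitz.

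Let $\mu$ be the law of $\rho^{-1}p\,\phi(\sqrt2\,b)$, for an independent mask $p$ and bias $b$. If $\|x\|\le M$, the density of $x+b$ is at most $2^{N/2}e^{NM^2/2\sigma_b^2}$ times that of $\sqrt2\,b$. So there is a constant $A_0$ such that, for $l\ge1$,
$$\mathbb P_W(h^l\in\cdot\mid\text{layers before }l)\le e^{A_0N}\mu .\tag{S1}$$

## S1 Estimates at finite width

Call a vector *$\eta$-sparse* if it has at most $\eta N$ nonzero entries. Put $\|x\|_{(\eta)}=\max_{|I|\le\eta N}\|1_Ix\|$.

**Lemma S1.** Fix $k$ and $\eta\in(0,1/2)$. With high probability, for $1\le j\le k$ and all $\eta$-sparse $w$,
$$\|W^j\|_{\rm op}\le(j+2)\sigma_w^j,\qquad\|W^jw\|_{(\eta)}\le o_\eta(1)\|w\|.\tag{S2}$$

*Proof.* Bai and Yin [20] proved that $\limsup_N\|W^j\|_{\rm op}\le(j+1)\sigma_w^j$ almost surely. This gives the first bound.

For fixed unit vectors $w,w'$, invariance under orthogonal conjugation gives $\langle w',W^jw\rangle=\langle w',w\rangle N^{-1}\mathrm{tr}\,W^j+o(1)=o(1)$ in probability, uniformly in $w,w'$. On $\{\|W\|_{\rm op}\le3\sigma_w\}$ this function of $W$ is $C_k$-Lipschitz in Frobenius norm. By Gaussian concentration for a Lipschitz extension, its modulus exceeds $t+o(1)$ on that event with probability at most $2e^{-c_kNt^2}$. Now take a union bound over pairs of supports and over $1/4$-nets of their unit spheres. There are at most $e^{C\eta\log(1/\eta)N}$ choices. ∎

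The next lemma shows that sparse corrections do not increase the exponential growth rate of $dW$.

**Lemma S2.** Assume (S2). Suppose that $x_{t+1}=W(dx_t+w_t+e_t)$ for $0\le t<k$, where $w_t$ is $\eta$-sparse, $\|w_t\|\le B\|x_t\|_{(\eta)}$ and $\|e_t\|\le e$. Then, for fixed $B$,
$$\|x_k\|\le\big(C_Bk^3\chi_2^{k/2}+o_\eta(1)\big)\|x_0\|+C_{B,k}\,e .$$

*Proof.* Every $\|x_t\|$ is at most $C_{B,k}(\|x_0\|+e)$, and
$$x_t=(dW)^tx_0+\sum_{j<t}d^{\,t-j-1}W^{t-j}(w_j+e_j).$$
Both bounds in (S2) give
$$\|x_t\|_{(\eta)}\le\big((t+2)\chi_2^{t/2}+o_\eta(1)\big)\|x_0\|+C_{B,k}\,e .$$
This bounds each $\|w_j\|$. Substitute into the formula for $x_k$ and use the first bound in (S2) again. ∎

**Lemma S3 (local stability).** There is $\eta_1>0$ such that, with high probability, $|\omega-\omega^*|\le\eta_1$ implies $|\Psi^t\omega-\omega^*|\le C|\omega-\omega^*|$ for all $t$.

*Proof.* Suppose $(y,\Delta)$ is within $\eta$ of $\omega^*$. The set $\{i:|y_i|>\sqrt\eta\}$ has at most $\eta N$ elements. Since $\phi_\Delta(0)=0$, splitting along this set gives $\phi_\Delta(y)=dy+w+e$. Here $w$ is $\eta$-sparse, $\|w\|\le C\|y\|_{(\eta)}$ and $\|e\|\le C\sqrt\eta\|y\|$. The function averaged in (2) is even, so the next variance is $F(\Delta)+O(\|y\|^2)$.

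Recall that $\chi_2<1$ and $F'(q^*)<1$. Choose $k$ large, then $\eta$ small, then $\eta_1$ so small that the first $k$ iterates stay within $\eta$ of $\omega^*$. Lemma S2 gives $\|y_k\|\le\frac12\|y_0\|$. Also $|\Delta_k-q^*|\le\frac12|\Delta_0-q^*|+C_k\|y_0\|^2$. For small $\eta_1$, every $k$ steps therefore shrink the distance to $\omega^*$ by a factor $3/4$. ∎

For a $1$-Lipschitz function $f:\mathbb R\to[-1,1]$, define the *defect* of a state by
$$\mathrm{def}_f(y,\Delta)=\big|\langle f(Wm)\rangle-\mathbb Ef(\sigma_w\|m\|Z)\big|,\qquad m=\phi_\Delta(y).$$
It is $C$-Lipschitz in the state. The next lemma says that a randomly perturbed state with positive defect is unlikely to return to the unperturbed one.

**Lemma S4 (loops are Gaussian).** Fix $f$, $\varepsilon\in(0,1)$, $\beta>0$ and $K\ge2$, and put $\kappa=\varepsilon^2/100$. Let $\zeta$ be a standard Gaussian vector. With high probability, the event
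$$\mathrm{def}_f(x+\beta\zeta,\Delta)\ge\varepsilon,\qquad\big\|[\Psi^K(x+\beta\zeta,\Delta)]_1-x\big\|\le\kappa\beta\tag{S3}$$
has probability $o(1)$ over $\zeta$, uniformly in $x\in\mathbb R^N$ and $\Delta\in[0,\bar q]$. Here $[\cdot]_1$ is the vector component.

*Proof.* Round $\Delta$ to a grid of small fixed mesh $\tau$. Start from $Y_0=x+\beta\zeta$ and the rounded variance, and set
$$m_t=\phi_{\Delta_t}(Y_t),\qquad Y_{t+1}=Wm_t+\tau\zeta_{t+1}.$$
The $\zeta_t$ are independent standard Gaussian vectors, and $\Delta_t$ is updated as in (2). For each grid point, $m_0,\dots,m_{K-1}$ are functions of $Y=(Y_0,\dots,Y_{K-1})$ that involve neither $W$ nor $x$.

With probability $1-o(1)$, the vectors $\zeta,\zeta_1,\dots,\zeta_{K-1}$ have norm at most $2$. For small $\tau$, (S3) then implies $\|Wm_{K-1}-x\|\le2\kappa\beta$ and
$$Y\in\mathcal Y:=\Big\{\big|\langle f(Y_1)\rangle-\mathbb Ef\big(\sqrt{\sigma_w^2\|m_0\|^2+\tau^2}\,Z\big)\big|\ge\tfrac34\varepsilon\Big\}.$$
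Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_N)$. On this event, $\varphi_\beta(Y_0-x)\le e^{6\kappa N}\varphi_\beta(Y_0-Wm_{K-1})$. So (S3) has probability at most $o(1)+e^{6\kappa N}\mathcal L(W)$, where
$$\mathcal L(W)=\int_{\mathcal Y}\varphi_\beta(Y_0-Wm_{K-1})\prod_{t=1}^{K-1}\varphi_\tau(Y_t-Wm_{t-1})\,dY .$$
This integral no longer depends on $x$.

Average the integrand over the Gaussian law of $W$, at fixed $Y$. The result is $g_{\Sigma(Y)}(Y_1,\dots,Y_{K-1},Y_0)$. Here $g_\Sigma$ is the density of $N$ independent $\mathcal N(0,\Sigma)$ rows, and
$$\Sigma(Y)=\sigma_w^2\big(\langle m_s,m_t\rangle\big)_{0\le s,t<K}+\mathrm{diag}(\tau^2,\dots,\tau^2,\beta^2).$$
These matrices lie in a fixed compact set of positive definite matrices. Hence there is a list of polynomially many matrices, in $N$, such that each $\Sigma$ satisfies $\Sigma\preceq\Sigma'\preceq(1+1/N)\Sigma$ for some $\Sigma'$ on the list. For this pair, $g_\Sigma\le e^{K/2}g_{\Sigma'}$.

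For large $N$, every $Y\in\mathcal Y$ assigned to $\Sigma'$ satisfies $|\langle f(Y_1)\rangle-\mathbb Ef(\sqrt{\Sigma'_{11}}Z)|\ge\varepsilon/2$. By Hoeffding's inequality, this set has $g_{\Sigma'}$-measure at most $2e^{-\varepsilon^2N/8}$. Summing over the list and using Markov's inequality, we get $\mathcal L(W)\le e^{-\varepsilon^2N/10}$ with high probability, at all grid points. Finally, $6\kappa<\varepsilon^2/10$. ∎

## S2 The weights are Gaussian up to a compact operator

**The limit space.** Fix a sequence of widths tending to infinity and a nonprincipal ultrafilter on it. Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $(\mathbb R^N,\|\cdot\|)$. Its elements are norm-bounded sequences, modulo those whose norm has limit zero. All limits in $N$ are taken along the ultrafilter.

Lipschitz functions and bounded sequences of matrices act on $\mathcal H$, so $\Psi$ and $\mathrm{def}_f$ are defined there. So are $\|\cdot\|_1$ and $\|\cdot\|_{(\eta)}$. The *law* of a finite tuple is the weak limit of its empirical laws. An element is $\eta$-sparse if it has an $\eta$-sparse representative. Lemma S2 holds in $\mathcal H$ with the same proof.

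Let $\mathcal H_{\rm r}$ be the closure of the sequences with uniformly bounded entries. On $\mathcal H_{\rm r}$, the squared norm is the second moment of the law. Testing against $\mathrm{sign}(x)$ shows that the orthogonal complement is $\mathcal H_{\rm s}=\{x:\|x\|_1=0\}$. Write $x=x^{\rm r}+x^{\rm s}$ for the resulting decomposition.

An element of $\mathcal H_{\rm s}$ is unchanged when its entries below any fixed level are deleted. It is therefore $\eta$-sparse for every $\eta>0$. In particular $\|x^{\rm s}\|^2=\langle x,x^{\rm s}\rangle$ gives $\|x^{\rm s}\|\le\|x\|_{(\eta)}$. Bounded sequences of diagonal matrices preserve both subspaces.

**Queries.** Let $W$, a random seed, and standard Gaussian vectors $\zeta_1,\zeta_2,\dots$ be independent. Call $x_1,x_2,\dots$ *queries* if each $x_j$ is a measurable function of the seed, the $\zeta$'s and $Wx_1,\dots,Wx_{j-1}$.

**Lemma S5.** Let $\mathcal A_N$ be events of probability at least $e^{-AN}$, for a fixed $A$. Suppose that on these events $\|W\|_{\rm op}\le3\sigma_w$ and each $\|x_j\|$ is bounded uniformly in $N$. One can choose an outcome in each $\mathcal A_N$ such that the map
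$$T(x,c)=\sigma_w^{-1}Wx+\sum_kc_k\zeta_k,\qquad\text{from }\ \mathcal E=\overline{\mathrm{span}}\{x_j\}\oplus\ell^2\ \text{ to }\ \mathcal H,$$
equals $U+S$. Here $S$ is compact, and $U$ is an isometry into $\mathcal H_{\rm r}$. For all $v_1,\dots,v_m\in\mathcal E$, the empirical laws of $(Uv_1,\dots,Uv_m)$ converge in $\mathcal W_2$ to the centered Gaussian with covariance $(\langle v_i,v_j\rangle)$.

*Proof.* Apply Gram–Schmidt to the first $n$ queries to obtain orthonormal $e_1,\dots,e_n$. If a query lies in the previous span, choose a new direction measurably. Given the seed and the $\zeta$'s, each $e_j$ is determined by $We_1,\dots,We_{j-1}$ and is orthogonal to the earlier directions. Gaussian conditioning therefore shows that
$$G=(We_1/\sigma_w,\dots,We_n/\sigma_w,\zeta_1,\dots,\zeta_n)$$
has independent standard normal entries.

Let $\mathcal T$ be the set of $N\times2n$ matrices whose empirical row law is within $1/n$ of $\mathcal N(0,I_{2n})$ in $\mathcal W_2$. Let $n\to\infty$ so slowly with $N$ that $\mathcal T$ has Gaussian measure at least $1/2$. By Gaussian concentration, the squared Frobenius distance from $G$ to $\mathcal T$ exceeds $(2A+2)N$ with probability at most $e^{-(A+1)N}$. So $\mathcal A_N$ contains an outcome with
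$$G=G'+G'',\qquad G'\in\mathcal T,\qquad\|G''\|_F^2\le(2A+2)N .$$
On finite linear combinations, define $U$ and $S$ by applying $G'$ and $G''$ to the coordinate vectors, and extend by continuity. The definition of $\mathcal T$ gives the claims about $U$. For every orthonormal system, $\sum_i\|Sv_i\|^2\le2A+2$. Thus $S$ is Hilbert–Schmidt. ∎

We use the lemma through the following consequence.

**Decoupling.** Let $v^a$, $a=1,2,\dots$, be finite tuples in $\mathcal E$ that tend weakly to zero, with Gram matrices tending to $\Sigma$. Then for every fixed tuple $y$ in $\mathcal H$,
$$\|Tv^a-Uv^a\|\to0,\qquad\mathrm{law}(y,Tv^a)\to\mathrm{law}(y)\otimes\mathcal N(0,\Sigma).\tag{S4}$$
The first claim is the compactness of $S$. For the second, take a bounded Lipschitz $\psi$ and set $f^a=\psi(Uv^a)-\langle\psi(Uv^a)\rangle$. For fixed $a$, the Gaussian tuples $Uv^a$ and $Uv^{a'}$ become independent as $a'\to\infty$. So $\langle f^a,f^{a'}\rangle\to0$, and the bounded sequence $f^a$ tends weakly to zero. Testing it against bounded Lipschitz functions of $y$ proves (S4).

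Say that states $(y^a,\Delta^a)$ *scatter around* $(y,\Theta)$ *with variance* $\Gamma$ if
$$y^a=y+Tv^a,\qquad v^a\rightharpoonup0\text{ in }\mathcal E,\qquad\|v^a\|^2\to\Gamma,\qquad\Delta^a\to\Theta-\Gamma .$$
In this case $y^a\rightharpoonup y$ and $\|y^a-y\|^2\to\Gamma$.

**Lemma S6 (contraction).** Suppose in addition that $\Theta>0$ and that the vectors $m^a=\phi_{\Delta^a}(y^a)$ are queries. Then the states $\Psi(y^a,\Delta^a)$ scatter around $(y',\Theta')=\Psi(y,\Theta)$, with a variance $\Gamma'$ that satisfies
$$\Gamma'/\Theta'\le\gamma\,\Gamma/\Theta .$$
After $K\ge1$ such steps, the variance is at most $\bar q\gamma^K$.

*Proof.* Put $\Delta=\Theta-\Gamma$. By (S4), $m^a\rightharpoonup\phi_\Theta(y)$. Take $\sigma_w(m^a-\phi_\Theta(y))$ as the new weakly null sequence. By (S4) again, its squared norm and the new scalar variance converge to
$$\Gamma'=\sigma_w^2\big\langle((\phi_\Delta)^2)_\Gamma(y)-\phi_\Theta(y)^2\big\rangle,\qquad\Delta'=\sigma_b^2+\sigma_w^2\big\langle\rho^{-1}(\phi^2)_\Theta(y)-((\phi_\Delta)^2)_\Gamma(y)\big\rangle .$$
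Their sum is $\Theta'$. For a real number $x$, let $c_j$ be the normalized Hermite coefficients of $\phi(x+\sqrt\Theta Z)$. Then
$$\mathrm{Var}\,\phi_\Delta(x+\sqrt\Gamma Z)=\sum_{j\ge1}c_j^2\Big(\frac\Gamma\Theta\Big)^j\le\frac\Gamma\Theta\,\mathrm{Var}\,\phi(x+\sqrt\Theta Z).\tag{S5}$$
Hence $\Gamma'\le(\Gamma/\Theta)(\Theta'-\sigma_b^2)$. It remains to use $\Theta'\le\bar q$. ∎

## S3 Convergence to the mean field solution

For an activation vector $h$, write $\omega_t(h)=(y_t,\Delta_t)=\Psi^t(Wh,\sigma_b^2)$ and $m_t=\phi_{\Delta_t}(y_t)$.

**Proposition S7.** For all $A,\eta>0$ there is $n$ such that, with high probability,
$$\mu\{h:\ |\omega_t(h)-\omega^*|>\eta\text{ for some }t\ge n\}\le e^{-AN}.$$

*Proof.* By Lemma S3 it suffices to bound, for a smaller $\eta'>0$, the measure of
$$B_n=\{h:\ |\omega_t(h)-\omega^*|>\eta'\text{ for all }t\le n\}.$$
Suppose that, for every $n$, the probability that $\mu(B_n)>e^{-AN}$ does not tend to zero.

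*Step 0: a limiting orbit.* Take the seed $h\sim\mu$. For $s\ge0$, $a\ge1$ and rational $\beta\in(0,\sigma_b)$, start a *probe* orbit of $\Psi$ at
$$(y_s+\beta\zeta_a,\ \Delta_s-\beta^2).$$
The queries are $h$ and all vectors $\phi_\Delta(y)$ along the main orbit and the probes, listed in an order that respects their dependence.

Fix a countable family of test functions $f$ that determines probability laws. List the countably many events (S3) for the probes, with $x=y_s$, over these $f$, rational $\varepsilon$ and all $K\ge2$.

By Lemma S4, for each $n$ we can choose an arbitrarily large $N$ with the following property. With probability at least $1/N$, the matrix $W$ satisfies $\mu(B_n)>e^{-AN}$, and the first $n$ listed events have total conditional probability at most $1/2$ for every $h$. Let $\mathcal A_N$ be the event that $W$ is of this kind, $h\in B_n$, and none of those $n$ events occurs. It has probability at least $e^{-AN}/(2N)$.

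Lemma S5 now gives an infinite orbit $(\omega_t)$ in $\mathcal H\times[\sigma_b^2,\bar q]$ that stays at distance at least $\eta'$ from $\omega^*$. No probe satisfies both inequalities of (S3) strictly.

*Step 1: the orbit is precompact.* Let $t_a\to\infty$. Pass to a subsequence along which, for every $K\ge0$, the vectors $m_{t_a-K-1}$ converge weakly, their norms converge, and $\Delta_{t_a-K}$ converges. Then the states $\omega_{t_a-K}$ scatter around some state. Apply Lemma S6 $K$ times. If $y$ is the weak limit of $y_{t_a}$, we get $\lim_a\|y_{t_a}-y\|^2\le\bar q\gamma^K$. Since $K$ is arbitrary, the convergence is strong.

The set $\Omega$ of limit points of the orbit is therefore nonempty and compact, and $\Psi(\Omega)=\Omega$.

*Step 2: every defect vanishes on $\Omega$.* Suppose $\omega\in\Omega$ has $\mathrm{def}_f(\omega)>2\varepsilon$, with $\varepsilon>0$ rational. Choose $\beta$ so small that the defect exceeds $\varepsilon$ within distance $2\beta+\beta^2$ of $\omega$. The orbit returns near $\omega$ infinitely often. So we can choose $s$ and $K\ge2$ such that $\omega_s$ and $\omega_{s+K}$ both lie within $\kappa\beta/4$ of $\omega$, and $\bar q\gamma^K<(\kappa\beta/4)^2$.

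As $a\to\infty$, the starting points of the probes scatter around $\omega_s$ with variance $\beta^2$. For large $a$ their defect thus exceeds $\varepsilon$. By Lemma S6, after $K$ steps their vector component lies within $\kappa\beta/4$ of $y_{s+K}$, and hence within $3\kappa\beta/4$ of $y_s$. This contradicts Step 0.

*Step 3: $\Omega=\{\omega^*\}$.* Each point of $\Omega$ lies on a two-sided orbit $(y_t,\Delta_t)_{t\in\mathbb Z}$ in $\Omega$. By Step 2, $y_t$ has law $\mathcal N(0,\Gamma_t)$ with $\Gamma_t=\sigma_w^2\|m_{t-1}\|^2$. Setting $\Theta_t=\Gamma_t+\Delta_t$, we get
$$\Gamma_{t+1}=\sigma_w^2\,\mathbb E\phi_{\Delta_t}(\sqrt{\Gamma_t}Z)^2,\qquad\Theta_{t+1}=F(\Theta_t).$$
Since $\phi$ is odd, (S5) at $x=0$ gives $\Gamma_{t+1}/\Theta_{t+1}\le\gamma\,\Gamma_t/\Theta_t$. The orbit extends to $t=-\infty$, so $\Gamma_t=0$ and $\Theta_t=q^*$. Thus $m_t=0$, $y_t=0$ and $\Delta_t=q^*$.

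This contradicts the fact that the orbit of Step 0 stays away from $\omega^*$. ∎

## S4 One block of layers

Call $u\ne0$ *$\alpha$-spread* if $\|u\|_1\ge\alpha\|u\|$. A *block* started from $(h,u)$ is the network (1) with $z_0=Wh+b_0$, together with the tangent vectors $u_0=u$ and $u_{t+1}=WD_tu_t$. Within a block we write the layer index as a subscript.

**Proposition S8.** For $\varepsilon>0$ and $\alpha\in(0,1/2]$ there are $K$ and $c\in(0,1]$ such that the following holds with high probability. There is a set $\mathcal S$ with $\mu(\mathcal S^c)\le e^{-(A_0+1)N}$ such that, for every $h\in\mathcal S$ and every $\alpha$-spread $u$, with $\mathbb P_W$-probability at least $1-e^{-cN}$:

1. $\mathcal W_2(\mathrm{emp}(z_K),\mathcal N(0,q^*))\le\varepsilon$;
2. $\big|K^{-1}\log(\|u_K\|^2/\|u\|^2)-\log\chi_1\big|\le\varepsilon$;
3. $u_K$ is $1/2$-spread.

*Proof.* We choose a large $k$, a small $\eta$, the integer $n$ of Proposition S7 for $A=A_0+2$, and a large $K$, in this order. The conditions on $k,\eta,K$ appear in Step 3 and involve only $\varepsilon$, $\alpha$ and the model parameters. Call $h$ *settled* if $|\omega_t(h)-\omega^*|\le\eta$ for all $t\ge n$.

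*Step 0: replicas that all fail.* The block Jacobian has norm at most $C^K$. So it suffices to treat $u$ in a fine net $\mathcal U$ of the unit $\alpha$-spread vectors, with $\varepsilon/2$ in item 2 and $2/3$ in item 3. We may take $|\mathcal U|\le e^{A_1N}$, with $A_1$ independent of $N$. Say that a block *fails* if it violates one of these stronger conclusions.

For $c=1/j$, let $\mathcal S$ consist of the settled $h$ whose failure probability is at most $e^{-N/j}$ for all $u\in\mathcal U$. Suppose that no $j$ works. Then for each $j$ there is an arbitrarily large $N$ such that two things hold with probability at least $1/N$. First, $W$ satisfies (S2) for $k$ and $2\eta$. Second, the settled vectors outside $\mathcal S$ have $\mu$-measure at least $e^{-(A_0+2)N}$.

Draw the seed $(h,u)$ from $\mu$ times the uniform law on $\mathcal U$. Run replicas $a=1,2,\dots$ of the block from this seed, with independent masks and biases. Generate each bias from its own vector $\zeta_i$, and each mask by thresholding its own $\zeta_i$. The queries are $h$, $h_t^a$ and $v_t^a=D_t^au_t^a$.

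With probability at least $N^{-1}e^{-(A_0+A_1+3)N}$, the matrix is as above, $h$ is settled, and the first $j$ replicas all fail. Apply Lemma S5 to these events. We will show that, for some $a$, replica $a$ satisfies all three stronger conclusions strictly in the limit. This is a contradiction.

*Step 1: means and fluctuations.* Pass to a subsequence of replicas along which $h_t^a\rightharpoonup\bar h_t$ and $v_t^a\rightharpoonup\bar v_t$ for all $t<K$, and their Gram matrices converge. By (S4),
$$z_t^a=y_t+\tilde z_t^a+o(1),\qquad u_t^a=\bar u_t+\tilde u_t^a+o(1)\qquad(a\to\infty),$$
where $y_0=Wh$, $\bar u_0=u$, $y_{t+1}=W\bar h_t$ and $\bar u_{t+1}=W\bar v_t$. The pair $(\tilde z_t^a,\tilde u_t^a)$ is Gaussian and lies in $\mathcal H_{\rm r}$. Its limiting covariance starts from $\Delta_0=\sigma_b^2$ and $r_0=s_0=0$, and obeys
$$\begin{pmatrix}\Delta_{t+1}&r_{t+1}\\r_{t+1}&s_{t+1}\end{pmatrix}=\sigma_w^2\lim_a\mathrm{Gram}(h_t^a-\bar h_t,\ v_t^a-\bar v_t)+\begin{pmatrix}\sigma_b^2&0\\0&0\end{pmatrix}.\tag{S6}$$
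By (S4), this pair, the mask $p_t^a$ and any fixed tuple are asymptotically independent. It follows that $\bar h_t=\phi_{\Delta_t}(y_t)$, and by induction that $(y_t,\Delta_t)=\omega_t(h)$. For $K\ge n$, the distance in item 1 is therefore at most $C\eta+o(1)$.

*Step 2: the tangent recursion.* Fix $t$. Let $(Y,X)$ have the law of $(y_t,\bar u_t^{\rm r})$. Independently, let $(G,V)$ be centered Gaussian with variances $\Delta_t,s_t$ and covariance $r_t$, and let $P\sim\mathrm{Bernoulli}(\rho)$. Put
$$H=\rho^{-1}P\phi(Y+G),\qquad D=\rho^{-1}P\phi'(Y+G).$$
Up to $o(1)$, the vector $v_t^a$ is the sum of $D_t^a(\bar u_t^{\rm r}+\tilde u_t^a)\in\mathcal H_{\rm r}$ and $D_t^a\bar u_t^{\rm s}\in\mathcal H_{\rm s}$. The first term is uniformly square integrable in $a$, so its limiting inner products can be computed from $D(X+V)$. Gaussian integration by parts gives
$$\bar u_{t+1}=W\big(\phi'_{\Delta_t}(y_t)\,\bar u_t^{\rm r}+r_t\,\phi''_{\Delta_t}(y_t)+w_t\big),\qquad w_t\in\mathcal H_{\rm s},\quad\|w_t\|\le C\|\bar u_t^{\rm s}\|.\tag{S7}$$
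Since $s_{t+1}\le\sigma_w^2\lim_a\|v_t^a\|^2$, we also have
$$\sqrt{s_{t+1}}\le\sigma_w(\mathbb ED^2V^2)^{1/2}+C\|\bar u_t\|.\tag{S8}$$

For a lower bound, put $s_t^\perp=s_t-r_t^2/\Delta_t=\min_\lambda\mathrm{Var}(V-\lambda G)$. The variable $V^\perp=V-(r_t/\Delta_t)G$ is independent of $(X,Y,G,P)$. Hence $DV^\perp$ is orthogonal to every function of those variables. Discarding the component in $\mathcal H_{\rm s}$, we obtain from (S6)
$$s_{t+1}^\perp\ge\sigma_w^2\min_\lambda\mathbb E\,\mathrm{Var}\big(D(X+V)-\lambda H\mid X,Y\big)\ge\sigma_w^2\,\mathbb ED^2\;s_t^\perp .\tag{S9}$$
Equation (S6) also gives $r_t^2\le(\Delta_t-\sigma_b^2)s_t$, so
$$(1-\gamma)s_t\le s_t^\perp\le s_t.\tag{S10}$$

At $t=0$ we have $\mathbb E|X|\ge\alpha$, $\mathbb EX^2\le1$ and $\mathbb EY^2\le M^2$. Thus $\mathbb E[|X|;\,|Y|\le2M/\alpha]\ge\alpha/2$. The function $\mathrm{Var}(D\mid Y=y)$ is continuous and positive, so
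$$s_1\ge\sigma_w^2\,\mathbb E[X^2\,\mathrm{Var}(D\mid Y)]\ge c_\alpha .$$
At every $t$, the bound $\mathbb EY^2\le M^2$ gives $\mathbb ED^2\ge c$. Together with (S9) and (S10), this yields
$$s_t\ge c_{\alpha,t},\qquad\|\bar u_t\|^2+s_t\le C_t\qquad(t\ge1).\tag{S11}$$

*Step 3: the fluctuation dominates.* Let $t\ge n$, so that $\|y_t\|+|\Delta_t-q^*|\le\eta$. Then
$$\sigma_w^2\,\mathbb ED^2=\chi_1+O(\eta),\qquad\sigma_w^2\,\mathbb ED^2V^2\le(\chi_1+C\eta)s_t.\tag{S12}$$
For the second bound, first replace $Y$ by $0$ at a cost of $C\eta s_t$. Then apply Chebyshev's association inequality: $\phi'(G)^2$ is nonincreasing in $|G|$, while $\mathbb E[V^2\mid G]$ is nondecreasing.

Split the first term of (S7) along $\{|y_t|>\sqrt\eta\}$, a set of density at most $\eta$. Since $\phi''_{\Delta_t}$ is odd and Lipschitz, $\|r_t\phi''_{\Delta_t}(y_t)\|\le C\eta\sqrt{s_t}$. So (S7) takes the form $\bar u_{t+1}=W(d\bar u_t+w_t'+e_t)$, where $w'_t$ is $2\eta$-sparse and
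$$\|w_t'\|\le C\|\bar u_t\|_{(2\eta)},\qquad\|e_t\|\le C\sqrt\eta\,(\|\bar u_t\|+\sqrt{s_t}).$$
The quantity $\|\bar u_t\|+\sqrt{s_t}$ grows by at most a factor $C$ per layer. Lemma S2 therefore gives
$$\|\bar u_{t+k}\|\le\big(Ck^3\chi_2^{k/2}+o_\eta(1)\big)\|\bar u_t\|+o_\eta(1)\sqrt{s_t}.$$
On the other hand, (S9), (S10) and (S12) give $s_{t+k}\ge(1-\gamma)(\chi_1-C\eta)^ks_t$.

Put $\theta_t=\|\bar u_t\|/\sqrt{s_t}$. Because $\chi_2<\chi_1$, we can fix $k$ such that, for all small $\eta$,
$$\theta_{t+k}\le\tfrac12\theta_t+o_\eta(1)\qquad(t\ge\max(n,1)).$$
By (S11) there is $n'$, independent of $K$ and of the chosen outcomes, such that $\theta_t\le o_\eta(1)$ for $t\ge n'$. Equations (S8)–(S12) now give
$$c'(\chi_1-C\eta)^K\le s_K\le C'(\chi_1+o_\eta(1))^K,$$
where $c',C'>0$ are also independent of $K$ and of the outcomes. Finally,
$$\lim_a\|u_K^a\|^2=(1+\theta_K^2)s_K,\qquad\liminf_a\|u_K^a\|_1\ge\big(\sqrt{2/\pi}-\theta_K\big)\sqrt{s_K}.$$
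Note that $\sqrt{2/\pi}>2/3$. Taking $\eta$ small and then $K$ large makes all three stronger conclusions strict for large $a$. This is the required contradiction. ∎

## S5 Proofs of the theorems

By (S1), for every $l\ge1$,
$$\mathbb P_W(h^l\notin\mathcal S\mid\text{layers before }l)\le e^{-N}.\tag{S13}$$
From now on, a block *succeeds* if it satisfies items 1–3 of Proposition S8.

**Proof of Theorem 1.** Let $l\ge K+2$. Apply Proposition S8 to the block started from $h^{l-K-1}$ and the all-ones tangent vector. By (S13), item 1 is violated with probability at most $e^{-N}+e^{-cN}$. Now decrease $c$. ∎

**Proof of Theorem 2.** (a) Apply Proposition S8 with $\varepsilon/2$ and $\alpha=1/2$. The vectors
$$u_i^{(j)}=\cos(2\pi ij/N)+\sin(2\pi ij/N),\qquad1\le j\le N,$$
form an orthonormal basis. Their entries are bounded by $\sqrt2$, so they are $1/2$-spread.

Start each of them at layer $k$ and run consecutive blocks. A successful block passes a $1/2$-spread vector to the next one. By (S13) and a union bound, the first $\lceil e^{cN/3}\rceil$ blocks succeed for all $N$ vectors, with probability at least $1-e^{-cN/3}$.

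Since $N^{-1}\|J\|_F^2=N^{-1}\sum_j\|Ju^{(j)}\|^2$, the claim holds with $\varepsilon/2$ whenever $K$ divides $L$. For other $L$, compare with the two neighboring multiples of $K$, using $\|WD^l\|_{\rm op}\le C$. This costs $O(K/L)$, which is below $\varepsilon/2$ for $L\ge L_0$.

(b) With probability $1-o(1)$ we have $\|z^{k+L}\|\le C$ and $c\le\|h^{k-1}\|\le C$. The lower bound holds because at least half the entries of $Wh^{k-2}$ are bounded by $2M$, and these entries receive independent biases and masks.

The last bias $b^{k+L}$ is independent of $J^{k,L}$ and $h^{k+L-1}$. So, with probability $1-O(1/N)$, the Euclidean component of $z^{k+L}$ along a top left singular vector of $J^{k,L}$ has modulus at least $1/N$. Consequently
$$\log g^{k,L}=\log\|J^{k,L}\|_F^2+O(\log N)$$
with probability $1-o(1)$, and (a) applies. ∎

**Proof of Theorem 3.** For fixed $W$, the chain (1) satisfies Doeblin's condition. It has a unique stationary law, which is ergodic and has a positive density. The Furstenberg–Kesten theorem gives a constant limit $\lambda_N(W)$ for almost every input. This extends to every input, because $z^1$ has a density and $WD^0$ is invertible for almost every $W$.

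With high probability,
$$\|W^{-1}\|_{\rm op}\le N^2,\qquad\min_j\frac1N\sum_i\sqrt N\,|W_{ij}|\ge\frac{\sigma_w}2 .$$
The first bound holds because the least singular value of $W$ is of order $1/N$ [21]. The second follows from Gaussian concentration. Fix such a $W$, start from any $u^2\ne0$, and set $u^{l+1}=WD^lu^l$.

*Any tangent vector can become spread in one layer.* Condition on the layers before $l$, and put $x=Wh^{l-1}$ and $w=\phi'(x)u^l\ne0$. Then
$$u^{l+1}=W(wR),\qquad R_j=(\cosh b_j^l+\tanh x_j\sinh b_j^l)^{-2}.$$
The $R_j$ are independent, with $\mathbb ER_j^2\le C$. For an independent copy $R_j'$ we have $\mathbb E|R_j-R_j'|\ge c$, by compactness in the parameter $\tanh x_j\in[-1,1]$.

Normalize $\|w\|=1$. Symmetrization, Khintchine's inequality and concavity of the square root give
$$\mathbb E\|u^{l+1}\|_1\ge\frac cN\sum_i\Big(\sum_jW_{ij}^2w_j^2\Big)^{1/2}\ge c\sum_j\frac{w_j^2}N\cdot\frac1N\sum_i\sqrt N\,|W_{ij}|\ge c_0 .$$
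Also $\mathbb E\|u^{l+1}\|^2\le C_0^2$. Put $\alpha=c_0/(2C_0)\le1/2$, and let $\pi$ be the conditional probability that $u^{l+1}$ is $\alpha$-spread. Cauchy–Schwarz gives $c_0\le\alpha C_0+C_0\sqrt\pi$, so $\pi\ge\alpha^2$.

*Almost all layers lie in successful blocks.* Apply Proposition S8 with this $\alpha$. Divide the layers as follows. If the current tangent vector is $\alpha$-spread, take a block of $K$ layers. Otherwise take a single layer.

By (S13), Proposition S8 and the martingale law of large numbers, almost surely at most $2e^{-cN}L+o(L)$ unsuccessful blocks occur among the first $L$ layers. Runs of single layers occur only at the start or after an unsuccessful block. Each single layer ends its run with conditional probability at least $\alpha^2$. So the layers outside successful blocks have upper density at most
$$\nu=2(K+\alpha^{-2})e^{-cN}.$$

*The remaining layers are negligible.* Since $\phi'(z)\ge e^{-2|z|}$ and $\max_i|(Wh^{l-1})_i|\le3\sigma_w\sqrt N$, every layer satisfies
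$$\Big|\log\frac{\|u^{l+1}\|}{\|u^l\|}\Big|\le C\sqrt N+2\max_i|b_i^l| .$$
The right side is independent and identically distributed over $l$, with mean square $O(N)$. By Cauchy–Schwarz, the layers outside successful blocks contribute $O(\sqrt{N\nu})$ to the long-run average. This tends to zero as $N\to\infty$.

Hence, almost surely, every limit point of $L^{-1}\log\|u^L\|^2$ as $L\to\infty$ lies within $\varepsilon+o(1)$ of $\log\chi_1$. Apply this to the $N$ vectors of a basis, and note that $J^{0,2}$ is invertible. We obtain $|2\lambda_N(W)-\log\chi_1|\le\varepsilon+o(1)$ with high probability. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
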